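\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{claimproof}{\par\noindent\textit{Proof.} }{\hfill$\lhd$\par\smallskip}
\newcommand{\myparagraph}[1]{\par\smallskip\noindent{\bf #1}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\OIC}{\textsc{Optimal Integer Compression}}

\title{Portfolio Compression in Whole Units:\\
NP-Completeness with Five Banks or with a Single Default}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study portfolio compression, the cancellation of cycles of debt among banks, when each liability must be reduced by an integer amount. This is the problem solved by the mixed integer linear program (MILP) of Cs\'aji, Mateiu, Popa and Schlotter. We ask whether some compression leaves at most $k$ of the $n$ banks in default, under proportional clearing and without default costs. With real amounts, the question can be answered in polynomial time if $n$ is fixed or if $k=1$.

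With integer amounts and input written in binary, both cases become intractable. The problem is $\NP$-complete for markets of five banks with integer liabilities and endowments. Five is the exact threshold: using a recent algorithm for integer quadratic programming, we solve such markets with four banks in polynomial time. For rational data we classify all fixed pairs $(n,k)$: the problem is $\NP$-complete if $2\le k\le n-2$ and polynomial otherwise. If $n$ is part of the input, it is $\NP$-complete already for $k=1$, even if the only option is bilateral netting with one bank.

We also show, unconditionally, that the MILP has the right number of integer variables. With integer liabilities at most $U$, it uses $O(n^2\log U)$ of them. In the worst case, every mixed integer convex formulation of the set of optimal integer compressions needs $\Omega(n^2\log U)$.
\end{abstract}

\section{Introduction}

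When banks owe each other money along a cycle, they can lower all of these debts by a common amount without changing anyone's net position. This operation, portfolio compression, is routine in derivatives markets. It is not neutral once a bank fails, because it changes the shares in which the creditors of that bank bear the loss. It is therefore natural to look for the compression that causes the fewest defaults.

Cs\'aji, Mateiu, Popa and Schlotter~\cite{CMPS} proved that this problem is $\NP$-hard, and gave two methods for finding good compressions. The first is a polynomial-time algorithm that decides whether all banks but one can be saved. The second is a mixed integer linear program (MILP) for the general case, on which their experiments are based. The two methods solve different problems. The algorithm may cancel arbitrary real amounts, whereas the MILP cancels integer amounts and has one binary variable for each bit of each amount.

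Integrality is a reasonable requirement, since contracts are written in whole lots or whole units of currency. It may also look harmless when the liabilities are large. We show that it changes the complexity of the problem, and that it limits how far either method can be improved.

\subsection{Related Work}

\myparagraph{Clearing and compression.}
We use the clearing model of Eisenberg and Noe~\cite{EN}, to which Rogers and Veraart~\cite{RV} added default costs. D'Errico and Roukny~\cite{DR} study how much debt compression can remove. Veraart~\cite{Ver} and Schuldenzucker and Seuken~\cite{SS} show that removing it can be harmful. Amini and Feinstein~\cite{AF} prove that optimal compression is $\NP$-hard for an entropy objective.

The closest work is~\cite{CMPS}, where it is shown to be $\NP$-hard to minimize the number of defaults, to save a given bank, or to save three banks. In those reductions, both the number of banks and the number of defaults grow with the instance. For real amounts the number of banks has to grow, unless $\mathsf P=\NP$. Indeed, with a fixed number of banks the problem is an existential sentence over the reals in a fixed number of variables, which can be decided in polynomial time~\cite{Ren}.

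\myparagraph{Integer programming and number theory.}
In fixed dimension, integer programming is polynomial for linear objectives~\cite{Len} and, by a recent result of Ari and Hildebrand~\cite{AH}, for quadratic ones. By contrast, Manders and Adleman~\cite{MA} proved that deciding whether a quadratic congruence has a small solution is $\NP$-complete. Their theorem is the source of hardness for our five-bank markets. Our result for one default is related to the hardness of response-time computation, proved by Eisenbrand and Rothvo\ss~\cite{ER}, which also concerns sums of rounded multiples of one number. Our reduction is direct, and uses the classical encoding of Boolean choices by residues modulo primes~\cite{SM}.

\myparagraph{Lower bounds for formulations.}
Lubin, Vielma and Zadik~\cite{LVZ} bound the number of integer variables in a formulation by means of their midpoint lemma. We apply this lemma to a set of lattice points chosen on a sphere, an idea due to Behrend~\cite{Beh}.

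\subsection{Our contribution}

Let $n$ be the number of banks and $k$ the number of defaults allowed. Throughout, compressions are integer, clearing is proportional, endowments are nonnegative, and there are no default costs. Our lower bounds thus also hold in the wider model of~\cite{CMPS}, which has priorities and default costs. Our algorithms are claimed only for the basic model.

In Section~\ref{sec:five} we prove that the problem is $\NP$-complete for $n=5$ and $k=2$, with integer liabilities and endowments. All the hard instances share one network with nine arcs, and only five liabilities depend on the input. If liabilities may be half-integers, four banks suffice. The hardness necessarily relies on numbers written in binary, since for fixed $n$ all integer compressions can be listed in pseudo-polynomial time.

In Section~\ref{sec:four} we show that neither number of banks can be lowered, unless $\mathsf P=\NP$. For rational data and fixed $(n,k)$, the problem is $\NP$-complete if $2\le k\le n-2$ and polynomial otherwise. For integer data and four banks we give a polynomial-time algorithm, which combines a discrete intermediate value argument with the algorithm of~\cite{AH}.

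In Section~\ref{sec:one} we show that the problem is $\NP$-complete for $k=1$ when $n$ is part of the input. This holds even if every cycle has length two and passes through the same bank. So the all-but-one algorithm of~\cite{CMPS} has no counterpart for integer compressions, unless $\mathsf P=\NP$.

Finally, in Section~\ref{sec:milp} we construct markets with integer liabilities at most $U$ in which every mixed integer convex formulation of the set of optimal integer compressions needs $\Omega(n^2\log U)$ integer variables. This matches the MILP of~\cite{CMPS} up to a constant factor and needs no complexity assumption.

\section{Preliminaries}
\label{sec:prelim}

We write $[s]=\{1,\dots,s\}$, and logarithms are binary. A \emph{market} $M=(N,L,e)$ consists of a set $N$ of $n$ banks, rational \emph{liabilities} $L_{ij}\ge0$ owed by $i$ to $j$, where $L_{ii}=0$, and rational \emph{endowments} $e_i\ge0$. It is \emph{integral} if all these numbers are integers. Its \emph{arcs} are the pairs $(i,j)$ with $L_{ij}>0$. A \emph{sink} is a bank that owes nothing.

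\myparagraph{Compressions.}
A \emph{compression} is a vector $C$ with $0\le C_{ij}\le L_{ij}$ for all $i,j$ and $\sum_jC_{ij}=\sum_jC_{ji}$ for all $i$. It is an \emph{integer compression} if its entries are integers. The market $M-C$ has the liabilities $x=L-C$. We call $X_i=\sum_jx_{ij}$ the \emph{debt} of bank $i$.

\myparagraph{Clearing.}
Given real payments $p_{ij}\ge 0$, the \emph{income} of bank $i$ is $I_i=e_i+\sum_jp_{ji}$. The bank is \emph{solvent} if $I_i\ge X_i$, and it \emph{defaults} otherwise. The vector $p$ is a \emph{clearing vector} of $M-C$ if each solvent bank pays $p_{ij}=x_{ij}$ and each defaulting bank pays $p_{ij}=\lambda_ix_{ij}$, where $\lambda_i=I_i/X_i$ is its \emph{recovery rate}. A coordinate-wise largest clearing vector exists and can be computed in polynomial time~\cite{EN,RV}. It has the fewest defaults.

Let $\opt(M)$ be the least number of defaults over all integer compressions $C$ and all clearing vectors of $M-C$. An integer compression is \emph{optimal} if it attains this number. We study the following problem, which is in $\NP$ because $C$ serves as a certificate.

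\begin{center}
\fbox{\begin{tabular}{@{}l@{\hspace{5pt}}p{0.72\textwidth}@{}}
\multicolumn{2}{@{}l}{\OIC}\\
\textbf{Input:} & A market $M$, written in binary, and an integer $k\ge0$.\\
\textbf{Question:} & Is $\opt(M)\le k$?
\end{tabular}}
\end{center}

\myparagraph{Net worth and losses.}
The \emph{net worth} $w_i=e_i+\sum_jL_{ji}-\sum_jL_{ij}$ of bank $i$ is not changed by compression. The \emph{loss} of $i$ is $\sum_j(x_{ji}-p_{ji})$. For all payments we have
\begin{equation}\label{eq:balance}
I_i-X_i=w_i-\sum_j(x_{ji}-p_{ji}).
\end{equation}
Thus a bank is solvent exactly if its loss is at most its net worth. If $w_b<0$ and all other banks pay in full, then $b$ falls short by $|w_b|$, and bank $i$ bears the fraction $x_{bi}/X_b$ of this amount. This gives the following.

\begin{observation}\label{obs:one}
A bank $b$ with $w_b<0$ defaults after every compression. The market $M-C$ has a clearing vector in which only $b$ defaults if and only if $|w_b|\,x_{bi}\le w_iX_b$ for all $i\ne b$.
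\end{observation}

The next example shows how the solvency of two banks can enforce an equation.

\begin{example}\label{ex}
Take banks $u,v,a,b,t$ with $e_u=2$, no other endowments, and liabilities
\[
L_{ua}=54,\quad L_{au}=66,\quad L_{ub}=52,\quad L_{bu}=231,\quad L_{ab}=2,\quad
L_{av}=L_{bv}=L_{ut}=L_{vt}=1 .
\]
Banks $a$ and $b$ always default. Of the money that $u$ pays them, the amount $\lambda_a+\lambda_b$ reaches $v$ and the rest returns to $u$. Bank $v$ needs at least one unit, and $u$ can spare at most one. Compressing the cycle $(u,b)$ by $4$ gives $\lambda_a=18/23$ and $\lambda_b=5/23$, and saves both. If we compress this cycle by less, then $u$ defaults. If we compress it by more, then $v$ defaults.
\end{example}

We will use two algorithms from the literature. The second is from a 2026 preprint and is needed only for Theorem~\ref{thm:four}.

\begin{fact}[Lenstra~\cite{Len}]\label{fact:ilp}
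Rational mixed integer linear programs with a fixed number of integer variables can be solved in polynomial time.
\end{fact}

\begin{fact}[Ari and Hildebrand~\cite{AH}]\label{fact:iqp}
In every fixed dimension, an arbitrary rational quadratic polynomial can be minimized in polynomial time over the integer points of a polytope given by rational linear inequalities.
\end{fact}

\section{Computational Intractability with a Fixed Number of Banks}
\label{sec:five}

Our main hardness result is the following.

\begin{theorem}\label{thm:five}
Fix $n$ and $k$. \OIC\ for markets with $n$ banks is $\NP$-complete
\begin{itemize}
\item[(a)] if $2\le k\le n-3$, even for integral markets;
\item[(b)] if $2\le k\le n-2$, even if all liabilities are multiples of $1/2$ and all endowments are zero.
\end{itemize}
\end{theorem}

We reduce from the problem of Manders and Adleman~\cite{MA}, in the variant where one square root is given (see~\cite[Problem AN1]{GJ}). Appendix~\ref{app} contains a short proof for this variant.

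\begin{lemma}\label{lem:root}
Given positive integers $m,g,B$, it is $\NP$-hard to decide whether some integer $\xi$ satisfies $0\le\xi\le B$ and $\xi^2\equiv g^2\pmod m$.
\end{lemma}

The reduction uses the network of Example~\ref{ex}. There, the equation $\lambda_a+\lambda_b=1$ prescribes the product of two integers $P$ and $Q$ that depend on the compression. We keep both so close to a large number $G$ that $P+Q=2G$ is forced. Their product then has the form $G^2-\xi^2$.

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Let $m,g,B$ be as in Lemma~\ref{lem:root}, and let $r\in\{0,\dots,m-1\}$ be the remainder of $g^2$ modulo $m$. The function
\[
\psi(\xi)=\xi+\Bigl\lfloor\frac{\xi^2-r}{m}\Bigr\rfloor
\]
is strictly increasing on the nonnegative integers. Put $K=\psi(B)$, so that $K\ge B-1\ge0$. Let $G$ be the least integer with
\begin{equation}\label{eq:G}
G\equiv g\pmod m\qquad\text{and}\qquad G>K^2+m(K+1),
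\end{equation}
and put $H=(G^2-r)/m$. Then $H$ is an integer, $H>K$ and $G>2K$.

\myparagraph{Construction.}
For (a), let $\delta=1$ and $\ell=n-4$. For (b), let $\delta=1/2$ and $\ell=n-3$. We create banks $u,v,a,b,t_1,\dots,t_\ell$ with the following liabilities:
\begin{itemize}
\item $L_{ua}=G+K$, \ $L_{ub}=G$ \ and \ $L_{ab}=K$;
\item $L_{au}=G+m-\delta$ \ and \ $L_{bu}=G+H-\delta$;
\item $L_{av}=L_{bv}=L_{ut_1}=L_{vt_1}=\delta$, \ and \ $L_{t_it_{i+1}}=2\delta$ for $i<\ell$.
\end{itemize}
For (a), we set $e_u=2$. For (b), we instead identify $t_\ell$ with $u$, and delete the loop that arises if $\ell=1$. All other endowments are zero. In both cases there are $n$ banks, and the market can be computed in polynomial time. Since $w_a=-m$ and $w_b=K-H$ are negative, $a$ and $b$ always default.

An integer compression is zero on all arcs other than those among $u,a,b$. In (a), this is because the other arcs lie on no cycle. In (b), it is zero on the arcs of value $1/2$, and hence along the path $t_1,\dots,t_\ell$ by flow conservation. It is therefore described by the integers $c_1,c_2,c_3\ge0$ cancelled along the cycles $(u,a)$, $(u,b)$ and $(u,a,b)$, respectively, where $c_3\le K$. Let
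\[
P=G+K-c_1-c_3\qquad\text{and}\qquad Q=G+K-c_2-c_3 .
\]
These are the total amounts owed to $a$ and to $b$ after compression, so they are nonnegative. The debts of the two banks are $X_a=P+m$ and $X_b=Q+H-K$.

\begin{claim}\label{clm:eq}
If an integer compression $C$ satisfies
\begin{equation}\label{eq:main}
PQ=G^2-r-mc_3,
\end{equation}
then $M-C$ has a clearing vector in which only $a$ and $b$ default. Otherwise, every clearing vector of $M-C$ has at least $\ell+2$ defaults.
\end{claim}
\begin{claimproof}
Suppose that $u$ pays in full, and put $\mu=m/(P+m)$. Then $\lambda_a=1-\mu$. Bank $b$ loses the fraction $\mu$ of its claim $K-c_3$ on $a$, so
\[
\lambda_b=\frac{Q-\mu(K-c_3)}{Q+H-K}.
\]
Hence $\lambda_a+\lambda_b=1$ is equivalent to $Q=\mu(Q+H-c_3)$. This simplifies to $PQ=m(H-c_3)$, which is~\eqref{eq:main}.

Banks $a$ and $b$ pass on everything that $u$ pays them. The amount $\delta(\lambda_a+\lambda_b)$ goes to $v$ and the rest returns to $u$. So $v$ is solvent exactly if $\lambda_a+\lambda_b\ge1$. Apart from its dealings with $a$ and $b$, the income of $u$ exceeds its debt by at most $\delta$, with equality if $v,t_1,\dots,t_{\ell-1}$ pay in full. So $u$ can be solvent only if $\lambda_a+\lambda_b\le1$.

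If~\eqref{eq:main} holds, we therefore obtain a clearing vector by letting all banks except $a$ and $b$ pay in full. If it fails, then $u$ or $v$ defaults under every clearing vector. In that case the banks $t_1,\dots,t_{\ell-1}$, one after the other, receive less than $2\delta$ and default as well.
\end{claimproof}

\begin{claim}\label{clm:root}
Some integer compression satisfies~\eqref{eq:main} if and only if $(m,g,B)$ is a yes-instance.
\end{claim}
\begin{claimproof}
Let $0\le\xi\le B$ and $\xi^2\equiv r\pmod m$. Then $c_3=(\xi^2-r)/m$ is a nonnegative integer, and $\xi+c_3=\psi(\xi)\le K$. Hence $c_1=K-c_3-\xi$ and $c_2=K-c_3+\xi$ are nonnegative. These values cancel at most $K$ on $(a,b)$. They cancel at most $2K$ on each of the other four arcs, whose liabilities are at least $G$. So they define an integer compression. We have $P=G+\xi$ and $Q=G-\xi$, which gives~\eqref{eq:main}.

Conversely, suppose that~\eqref{eq:main} holds. Write $P=G+\xi$ and $Q=G+\eta$, so that $\xi,\eta\le K-c_3$. Note that $0\le r+mc_3<m(K+1)<G$. If $\xi$ or $\eta$ were at most $-K-1$, then $P,Q\ge0$ would give
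\[
PQ\le(G-K-1)(G+K)\le G^2-G,
\]
contradicting~\eqref{eq:main}. Thus $|\xi|,|\eta|\le K$. Expanding~\eqref{eq:main} yields
\[
G(\xi+\eta)=-\xi\eta-r-mc_3 .
\]
The left side is a multiple of $G$, and by~\eqref{eq:G} the right side has absolute value less than $G$. So both are zero, that is, $\eta=-\xi$ and $\xi^2=r+mc_3$. Finally, $|\xi|=\max\{\xi,\eta\}\le K-c_3$ gives $\psi(|\xi|)\le K=\psi(B)$, and so $|\xi|\le B$.
\end{claimproof}

By the two claims, $\opt(M)=2$ for yes-instances. For no-instances, $\opt(M)\ge\ell+2$, which is $n-2$ in case (a) and $n-1$ in case (b).
\end{proof}

\section{Algorithms for the Smallest Markets}
\label{sec:four}

We first show that Theorem~\ref{thm:five}(b) covers all hard pairs $(n,k)$.

\begin{proposition}\label{prop:easy}
For every fixed $n$, \OIC\ can be solved in polynomial time if $k\le1$ or $k\ge n-1$. In particular, it can be solved in polynomial time for $n\le3$.
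\end{proposition}
\begin{proof}
If no net worth is negative, then all banks can pay in full and $\opt(M)=0$. Otherwise $\opt(M)\ge1$, and Observation~\ref{obs:one} expresses $\opt(M)=1$ by linear inequalities in at most $n^2$ integer variables. Fact~\ref{fact:ilp} then settles the case $k\le1$.

For $k\ge n-1$ the answer is always yes. Indeed, suppose that all banks default under the largest clearing vector $p$ of the uncompressed market. Then the matrix $(L_{ij}/X_i)$ is stochastic and has a stationary distribution $\pi$. Adding $\varepsilon\pi_iL_{ij}/X_i$ to each $p_{ij}$ raises both the income and the total payment of each bank $i$ by $\varepsilon\pi_i$. For small $\varepsilon>0$ this gives a larger clearing vector, a contradiction.
\end{proof}

The rest of the section shows that the fifth bank in Theorem~\ref{thm:five}(a) is needed. The reason is that in an integral market with four banks, the two survivors cannot force an exact equation as in Example~\ref{ex}, unless all endowments are zero.

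\begin{theorem}\label{thm:four}
For integral markets with at most four banks, \OIC\ can be solved in polynomial time.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:easy}, we may assume that $n=4$, $k=2$ and $\opt(M)\ge2$. Fix a bank $a$ with $w_a<0$. We try each of the three choices for the second defaulting bank $b$, and call the other two banks $u$ and $v$. Let $\mathcal P$ be the set of vectors $x=L-C$ where $C$ is an integer compression. Call $x\in\mathcal P$ \emph{good} if $M-C$ has a clearing vector in which exactly $a$ and $b$ default. Let $E=\sum_ie_i=\sum_iw_i$.

\myparagraph{Case $E=0$.}
Suppose that $L-C$ is good, with clearing vector $p$. No bank pays more than its income, and the sum of the incomes equals the sum of the payments. So every bank pays exactly what it receives. Hence $C+p$ is a compression that cancels all debts of $u$ and $v$.

We test whether any compression cancels all debts of $u$ and $v$. This is a circulation problem with integer bounds. If it is infeasible, no vector is good. If it is feasible, it has an integer solution, which turns $u$ and $v$ into sinks and shows $\opt(M)\le2$.

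\myparagraph{Case $E\ge1$.}
Suppose that exactly $a$ and $b$ default. By~\eqref{eq:balance}, their \emph{loss rates} $\mu_i=1-\lambda_i$ satisfy
\begin{equation}\label{eq:mu}
\mu_aX_a-\mu_bx_{ba}=-w_a,\qquad \mu_bX_b-\mu_ax_{ab}=-w_b .
\end{equation}
This system has determinant $D(x)=X_aX_b-x_{ab}x_{ba}\ge0$. It implies $\mu_bD(x)=\varphi(x)$, where
\[
\varphi(x)=-w_ax_{ab}-w_bX_a
\]
is linear in $x$. Let $\mathcal R=\{x\in\mathcal P:\varphi(x)\ge1\}$. If $D(x)>0$, we define $\mu_a,\mu_b$ by~\eqref{eq:mu}, set $\mu_u=\mu_v=0$, and let
\[
f(x)=\mu_ax_{av}+\mu_bx_{bv}
\]
be the resulting loss of $v$.

\begin{claim}\label{clm:good}
For $x\in\mathcal R$ we have $D(x)>0$ and $\mu_a,\mu_b\in(0,1]$. A vector $x\in\mathcal P$ is good if and only if $x\in\mathcal R$ and $w_v-E\le f(x)\le w_v$.
\end{claim}
\begin{claimproof}
The definition of net worth gives
\begin{equation}\label{eq:nw}
X_a-x_{ba}\ge-w_a>0,\qquad X_b-x_{ab}\ge-w_b .
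\end{equation}
Let $x\in\mathcal R$. Adding these inequalities with the weights $x_{ab}$ and $X_a$ gives $D(x)\ge\varphi(x)>0$. Hence $\mu_b\in(0,1]$. By~\eqref{eq:nw}, $\mu_a=(-w_a+\mu_bx_{ba})/X_a$ also lies in $(0,1]$.

Consider the payments $p_{ij}=(1-\mu_i)x_{ij}$. By~\eqref{eq:balance} and~\eqref{eq:mu}, banks $a$ and $b$ default and pay according to the clearing rule. These payments are the only candidate for a clearing vector with default set $\{a,b\}$. Adding the equations~\eqref{eq:mu} shows that the losses of $u$ and $v$ sum to $-w_a-w_b=w_u+w_v-E$. So both are solvent exactly if $w_v-E\le f(x)\le w_v$.

It remains to show that every good $x$ lies in $\mathcal R$. If $D(x)>0$, then $\varphi(x)=\mu_bD(x)$ is a positive integer, as required. If $D(x)=0$, then $a$ and $b$ owe only each other. As both default, $p_{ab}=I_a\ge p_{ba}=I_b\ge p_{ab}$, so neither has any other income. Raising both payments to $\min\{X_a,X_b\}$ gives a clearing vector with at most one default. This contradicts $\opt(M)\ge2$.
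\end{claimproof}

Consider the undirected multigraph that has one edge for each arc. Traverse a cycle of this multigraph, and put $+1$ on the arcs used forwards and $-1$ on those used backwards. We call the resulting vector a \emph{unit cycle}. Two vectors are \emph{adjacent} if their difference is a unit cycle.

\begin{claim}\label{clm:conn}
Any two vectors in $\mathcal R$ are joined by a path of adjacent vectors in $\mathcal R$.
\end{claim}
\begin{claimproof}
Let $x^*$ maximize $\varphi$ over $\mathcal P$, and let $x\in\mathcal R$. By flow decomposition, $x^*-x$ is a sum of unit cycles whose nonzero entries agree in sign with $x^*-x$. Adding any of these cycles to $x$ gives a vector that lies between $x$ and $x^*$ in each coordinate, and hence in $\mathcal P$. In particular, $x^*-\kappa\in\mathcal P$ for each cycle $\kappa$ of the decomposition, so $\varphi(\kappa)\ge0$. Adding the cycles one at a time therefore leads from $x$ to $x^*$ within $\mathcal R$.
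\end{claimproof}

\begin{claim}\label{clm:lip}
If $x,x'\in\mathcal R$ are adjacent, then $|f(x')-f(x)|\le1$.
\end{claim}
\begin{claimproof}
By symmetry it suffices to show $f(x')-f(x)\le1$. Put $h_u=0$, $h_v=1$ and
\[
h_a=\frac{X_bx_{av}+x_{ab}x_{bv}}{D(x)},\qquad
h_b=\frac{X_ax_{bv}+x_{ba}x_{av}}{D(x)} .
\]
Intuitively, $h_i$ is the fraction of a loss at $i$ that ends up at $v$. From $x_{av}\le X_a-x_{ab}$ and $x_{bv}\le X_b-x_{ba}$ we get $h_a,h_b\in[0,1]$. Direct substitution shows that
\begin{equation}\label{eq:harm}
\sum_jx_{ij}(h_j-h_i)=0\qquad\text{for }i\in\{a,b\}.
\end{equation}
Let $\mu'$ denote the loss rates for $x'$. Collecting the coefficient of each $h_i$ and using~\eqref{eq:mu} gives
\[
\sum_{i,j}\mu'_ix'_{ij}(h_j-h_i)=f(x')+w_ah_a+w_bh_b .
\]
The same identity holds for $x$ and $\mu$, and then its left side vanishes by~\eqref{eq:harm}. Thus
\begin{equation}\label{eq:f}
f(x)=-w_ah_a-w_bh_b .
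\end{equation}
Using~\eqref{eq:harm} once more, we obtain
\[
f(x')-f(x)=\sum_{i,j}\mu'_i(x'_{ij}-x_{ij})(h_j-h_i).
\]

Give each edge of the unit cycle $x'-x$ the weight $\mu'_i$, where $i$ is the debtor of its arc. In the last sum, each edge contributes its weight times the increase of $h$ in the direction of traversal. For $\theta\in(0,1)$, let $S_\theta=\{i:h_i>\theta\}$, a set that contains $v$ but not $u$. Let $\sigma(\theta)$ be the total weight of the edges on which the cycle enters $S_\theta$, minus that of the edges on which it leaves $S_\theta$. Then $f(x')-f(x)=\int_0^1\sigma(\theta)\,d\theta$, so it suffices to show $\sigma(\theta)\le1$.

This is clear if at most one entering edge has positive weight. Otherwise the cycle visits all four banks and alternates between $S_\theta$ and its complement. Then $a$ and $b$ lie on different sides and are neighbors on the cycle. The two entering edges are disjoint and have positive weight, so one has debtor $a$ and the other has debtor $b$. The edge between $a$ and $b$ meets both of them, and so it is a leaving edge. Its weight is $\mu'_a$ or $\mu'_b$. Hence $\sigma(\theta)\le\max\{\mu'_a,\mu'_b\}\le1$.
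\end{claimproof}

We now show that a good vector exists if and only if $\mathcal R$ contains a vector with $f\le w_v$ and a vector with $f\ge w_v-E$. Necessity follows from Claim~\ref{clm:good}. For sufficiency, join the first vector to the second by Claim~\ref{clm:conn}, and take the first $x$ on this path with $f(x)\ge w_v-E$. Either $x$ is the start of the path, or Claim~\ref{clm:lip} gives $f(x)<w_v-E+1\le w_v$. In both cases $x$ is good.

By~\eqref{eq:f}, $D(x)f(x)$ is a quadratic polynomial in $x$, and so is $D(x)$. The set $\mathcal R$ consists of the integer points of a polytope in at most $12$ variables. Since $D>0$ on $\mathcal R$, both conditions can be tested by minimizing $D\cdot(f-w_v)$ and $D\cdot(w_v-E-f)$ over $\mathcal R$. By Fact~\ref{fact:iqp} this takes polynomial time.
\end{proof}

\section{Saving All but One Bank}
\label{sec:one}

For real compressions, the case $k=1$ is polynomial for any number of banks~\cite{CMPS}. Without default costs it is just the linear program of Observation~\ref{obs:one}. We show that its integer version is hard.

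\begin{theorem}\label{thm:one}
\OIC\ is $\NP$-complete for $k=1$. This holds even for integral markets in which all cycles have length two and share one bank.
\end{theorem}

We first describe what such markets can express.

\begin{lemma}\label{lem:star}
Let $\rho_1,\dots,\rho_s$ be positive rationals with sum at most $1$. Let $F$ and $T$ be positive integers, and let $l_1,\dots,l_s\in\{0,\dots,T\}$. In polynomial time one can construct a market $M$ as in Theorem~\ref{thm:one} such that $\opt(M)\le1$ if and only if the following system has an integer solution:
\begin{equation}\label{eq:star}
Y=F+\sum_{i\in[s]}y_i,\qquad l_i\le y_i\le T\ \text{ and }\ y_i\le\rho_iY\quad\text{for all }i\in[s].
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta$ be a common denominator of the $\rho_i$. We create a bank $b$, a sink $z$, and a bank for each $i\in[s]$, called a \emph{leaf}. We set
\[
L_{bi}=T+\rho_i\Delta,\qquad L_{ib}=T-l_i,\qquad L_{iz}=l_i,\qquad
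L_{bz}=F+\Bigl(1-\sum_i\rho_i\Bigr)\Delta .
\]
The only nonzero endowment is $e_b=F+\sum_il_i$. Then $w_b=-\Delta$, and $w_i=\rho_i\Delta$ for each leaf.

An integer compression cancels $T-y_i$ on the cycle $(b,i)$, for arbitrary integers $y_i\in[l_i,T]$. Afterwards $x_{bi}=y_i+\rho_i\Delta$ and $X_b=Y+\Delta$. The sink is always solvent. For leaf $i$, the condition of Observation~\ref{obs:one} reads $\Delta(y_i+\rho_i\Delta)\le\rho_i\Delta(Y+\Delta)$, that is, $y_i\le\rho_iY$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We reduce from \textsc{Max-Cut}~\cite{GJ}. We are given a graph and a positive integer $K$, at most the number of edges, and ask whether some cut has at least $K$ edges.

\myparagraph{From cuts to congruences.}
Assign the $i$-th prime $\pi_i$ to the $i$-th vertex, and let $\Pi$ be the product of these primes. For each edge $\{i,i'\}$ we introduce two congruences modulo $\pi_i\pi_{i'}$ in an unknown integer $t$. They state that $(t\bmod\pi_i,\ t\bmod\pi_{i'})$ equals $(0,1)$ and $(1,0)$, respectively. List all of them as $t\equiv r_j\pmod{m_j}$ for $j\in[J]$, where $0\le r_j<m_j$. Let $\sat(t)$ be the number of congruences that $t$ satisfies.

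An integer $t$ satisfies at most one congruence for each edge, and only if the edge is cut by the set $\{i:\pi_i\mid t\}$. Conversely, by the Chinese remainder theorem, each cut yields a $t$ that satisfies one congruence for each of its edges. So the maximum of $\sat$ is the size of a maximum cut. Note that $\sat$ has period $\Pi$.

\myparagraph{Construction.}
Put
\[
m=\max_jm_j,\qquad T=2m\Pi,\qquad F=2J-K,\qquad W=4mJ,\qquad \Lambda=W+J .
\]
We apply Lemma~\ref{lem:star} with the following polynomially many leaves:
\begin{itemize}
\item $W$ \emph{clock leaves}, each with coefficient $1/\Lambda$ and lower bound $T-\Pi$;
\item for each $j\in[J]$, two leaves with lower bound $0$ and coefficients
\[
\rho'_j=\frac{1-r_j/T}{\Lambda m_j}\qquad\text{and}\qquad
\rho''_j=\frac{m_j-1-(m_j-r_j)/T}{\Lambda m_j}.
\]
\end{itemize}
All coefficients are positive. Since $\rho'_j+\rho''_j=(1-1/T)/\Lambda$, their sum is less than $1$.

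The two leaves for $j$ lose one unit less to rounding when the $j$-th congruence holds.

\begin{claim}\label{clm:floor}
Let $\tau=t+\theta$, where $t$ is an integer, $0\le\theta\le1/(2m)$ and $\tau\ge T-\Pi$. Then
\[
\sum_{j\in[J]}\bigl(\lfloor\rho'_j\Lambda\tau\rfloor+\lfloor\rho''_j\Lambda\tau\rfloor\bigr)\le Jt-2J+\sat(t),
\]
with equality if $\tau\le T$.
\end{claim}
\begin{claimproof}
Let $\eta=1-\tau/T$, so that $\eta\le1/(2m)$. We have
\[
\rho'_j\Lambda\tau=\frac{t-r_j+\varepsilon'}{m_j}\qquad\text{and}\qquad
\rho''_j\Lambda\tau=t-1+\frac{r_j-t+\varepsilon''}{m_j},
\]
where $\varepsilon'=\theta+r_j\eta$ and $\varepsilon''=(m_j-1)\theta+(m_j-r_j)\eta$. Both $\varepsilon'$ and $\varepsilon''$ are less than $1$, and both are nonnegative if $\tau\le T$. So the $j$-th term of the sum is at most
\[
t-1+\Bigl\lfloor\frac{t-r_j}{m_j}\Bigr\rfloor+\Bigl\lfloor\frac{r_j-t}{m_j}\Bigr\rfloor,
\]
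with equality if $\tau\le T$. This is $t-1$ if $t\equiv r_j\pmod{m_j}$, and $t-2$ otherwise.
\end{claimproof}

\myparagraph{Correctness.}
Suppose that some cut has at least $K$ edges. Choose an integer $t\in[T-\Pi,T]$ with $\sat(t)\ge K$, and set $y_i=\lfloor\rho_i\Lambda t\rfloor$ for every leaf. Clock leaves get the value $t$, and all other leaves get values in $[0,T]$. By Claim~\ref{clm:floor},
\[
Y=F+Wt+Jt-2J+\sat(t)\ge\Lambda t .
\]
Hence $y_i\le\rho_iY$ for every leaf, and~\eqref{eq:star} holds.

Conversely, take an integer solution of~\eqref{eq:star}. Put $\tau=Y/\Lambda$, $t=\lfloor\tau\rfloor$ and $\theta=\tau-t$. Each clock leaf satisfies $T-\Pi\le y_i\le t$, and in particular $\tau\ge T-\Pi$. The values of the other leaves sum to at most $J\tau$. Thus $\Lambda\tau\le F+Wt+J\tau$, which gives $\theta\le F/W\le1/(2m)$. Claim~\ref{clm:floor} now applies and yields
\[
\Lambda t\le Y\le F+Wt+Jt-2J+\sat(t)=\Lambda t-K+\sat(t).
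\]
So $\sat(t)\ge K$, and some cut has at least $K$ edges.
\end{proof}

In all these markets, some real compression leaves only one default, since $y_i=\rho_i\Lambda T$ is a real solution of~\eqref{eq:star}. The difficulty lies entirely in the rounding.

\section{A Tight Bound for Mixed Integer Formulations}
\label{sec:milp}

One might hope to replace the bit variables in the MILP of~\cite{CMPS} by a few general integer variables for each arc. Theorem~\ref{thm:five} and Fact~\ref{fact:ilp} already rule this out unless $\mathsf P=\NP$: no MILP with value $\opt(M)$ can be built in polynomial time with a number of integer variables that depends only on $n$. For formulations that describe all optimal integer compressions, we can prove a tight bound without any assumption.

Following~\cite{LVZ}, a \emph{formulation} of a set $S$ with $d$ integer variables is a convex set $\mathcal K$ such that
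\[
S=\{C:(C,y,z)\in\mathcal K\text{ for some real vector }y\text{ and some }z\in\mathbb Z^d\}.
\]
There is no limit on the number of continuous variables or constraints, or on the range of $z$. The set $\mathcal K$ may depend on the market in an arbitrary way.

For liabilities at most $U\ge2$, the MILP of~\cite[Section~6]{CMPS} has $O(\log U)$ binary variables for each arc and $O(1)$ for each bank. Take it together with the bounds $C\le L$, and fix its objective at the optimal value. The result is a formulation of the set of optimal integer compressions with $O(n^2\log U)$ integer variables.

\begin{theorem}\label{thm:milp}
For all integers $n\ge13$ and $U\ge2$ there is an integral market with $n$ banks and liabilities at most $U$ in which every formulation of the set of optimal integer compressions has at least
\[
\Bigl(\frac{n^2}{100}-O(n\log n)\Bigr)\log U
\]
integer variables. The implied constant is absolute.
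\end{theorem}

The idea is to send money through a matrix of liabilities and then through its transpose. The amount that reaches a certain bank is then a sum of squares. We let this bank break even at many points of one sphere, so that it defaults at the midpoint of any two of them.

\begin{proof}
Let $h$ be the largest even integer with $5h+3\le n$. Put $g=\lfloor U/2\rfloor$ and $D=hg+2$.

\myparagraph{Construction.}
We create banks $a_1,\dots,a_h$, $b_1,\dots,b_h$ and $c_0,c_1,\dots,c_{2h+1}$. The remaining banks, at least $h+1$ of them, are sinks. The liabilities are as follows:
\begin{itemize}
\item $L_{a_ib_j}=L_{b_jc_i}=2g$ and $L_{c_ia_j}=g$ for all $i,j\in[h]$;
\item $L_{a_ia_{i+1}}=1$ for $i<h$, and $L_{c_ic_{i-1}}=2$ for $i\in[2h+1]$;
\item the total owed to the sinks is $1$ for $c_0$ and for each $a_i$ with $i<h$; it is $2$ for $a_h$ and for each $b_j$; and it is $2D-2$ for each $c_i$ with $i\ge1$.
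\end{itemize}
Since $2D-2\le(h+1)U$, these totals can be split among the sinks into integers of size at most $U$. Bank $a_1$ has endowment $1$. For $i\in[2h+1]$, bank $c_i$ has an endowment $\theta_i\in\{0,\dots,D-1\}$, to be chosen below. All other endowments are zero.

The net worth of $a_i$ is $-hg-1$, and that of $b_j$ is $-2$. For $i\ge1$, the net worth of $c_i$ is at most $\theta_i+hg+2-2D<0$. So all these banks default after every compression, and the sinks never do. Only the fate of $c_0$ depends on the compression.

\myparagraph{A family of compressions.}
Let $\mathcal Z$ be the convex set of real $h\times h$ matrices with entries in $[0,2g]$ whose row and column sums all equal $hg$. For $Z\in\mathcal Z$, let $C(Z)$ cancel $2g-Z_{ij}$ on both $(a_i,b_j)$ and $(b_j,c_i)$, and the full amount $g$ on every arc $(c_i,a_j)$. At each bank involved, the total $hg$ is cancelled on the incoming arcs and on the outgoing arcs. So $C(Z)$ is a compression, and it depends affinely on $Z$.

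The market $M-C(Z)$ is acyclic, so we can compute its unique clearing vector bank by bank. Each $a_i$ and each $b_j$ has debt $D$, and each $c_i$ with $i\ge1$ has debt $2D$. By induction, $a_i$ has recovery rate $D^{-i}$. Hence the income of $b_j$ is
\[
s_j(Z)=\sum_{i\in[h]}Z_{ij}D^{-i},
\]
and $b_j$ pays $Z_{ij}s_j(Z)/D$ to $c_i$. Each $c_i$ with $i\ge1$ passes the fraction $1/D$ of its income to $c_{i-1}$. The income of $c_0$ is therefore
\begin{equation}\label{eq:income}
\sum_{i\in[2h+1]}\theta_iD^{-i}+\Phi(Z),\qquad\text{where}\quad
\Phi(Z)=\sum_{i,j\in[h]}D^{-i}\,\frac{Z_{ij}s_j(Z)}{D}=\frac{\|s(Z)\|_2^2}{D}.
\end{equation}

\myparagraph{Choosing the endowments.}
Divide an $h\times h$ matrix into $2\times2$ blocks, and give each block the form
$\bigl(\begin{smallmatrix}q&2g-q\\2g-q&q\end{smallmatrix}\bigr)$
with its own $q\in\{0,\dots,2g\}$. This shows that $\mathcal Z$ contains at least $(2g+1)^{h^2/4}\ge U^{h^2/4}$ integer matrices. For each of them, $\Phi(Z)$ is a multiple of $D^{-(2h+1)}$. Moreover $0<\Phi(Z)<1$, because $0<\sum_js_j(Z)<hg/(D-1)<1$.

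By the pigeonhole principle, $\Phi$ takes a common value $\Phi_0$ on a set $\mathcal T\subseteq\mathcal Z$ of integer matrices with
\[
|\mathcal T|\ge U^{h^2/4}/D^{2h+1}.
\]
We let $\theta_1,\dots,\theta_{2h+1}$ be the digits of $1-\Phi_0$ in base $D$. For $Z\in\mathcal T$, the income~\eqref{eq:income} then equals $1$, which is the debt of $c_0$. So $c_0$ is solvent, and $C(Z)$ is an optimal integer compression.

\myparagraph{Midpoints.}
Let $Z,Z'\in\mathcal T$ be distinct. The entries of column $j$ of $Z$ are less than $D$, so they are the digits of $s_j(Z)$ in base $D$. The same holds for $Z'$, and hence $s(Z)\ne s(Z')$. It follows that
\[
\Phi\Bigl(\frac{Z+Z'}2\Bigr)=\Phi_0-\frac{\|s(Z)-s(Z')\|_2^2}{4D}<\Phi_0 .
\]
Thus $c_0$ defaults after the compression $(C(Z)+C(Z'))/2$, which is therefore not an optimal integer compression.

We conclude with the argument of the midpoint lemma~\cite{LVZ}. Take a formulation $\mathcal K$ with $d$ integer variables. For each $Z\in\mathcal T$, choose a point $(C(Z),y,z)\in\mathcal K$ with $z\in\mathbb Z^d$. If $|\mathcal T|>2^d$, then two of the vectors $z$ agree modulo $2$. The midpoint of the two corresponding points lies in $\mathcal K$ and its last $d$ coordinates are integers. This contradicts the previous paragraph, so $d\ge\log|\mathcal T|$. Since $D\le hU$ and $\log U\ge1$, we obtain
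\[
d\ge\Bigl(\frac{h^2}4-(2h+1)(1+\log h)\Bigr)\log U .
\]
As $h=n/5-O(1)$, the theorem follows.
\end{proof}

\section{Summary and Future Directions}

Requiring compressions to be integer removes two tractable cases of default minimization. The problem becomes $\NP$-complete for integral markets with five banks, and for a single default when the number of banks is unbounded. Without default costs, integral markets with four banks remain tractable. Among formulations of the set of optimal integer compressions, the binary expansion used in~\cite{CMPS} has the least possible number of integer variables in the worst case, up to a constant factor.

Some questions are left open. For integral markets, our classification of the fixed pairs $(n,k)$ omits the case $k=n-2$ with $n\ge5$. Is it hard to save two banks in such a market? Also, the proof of Theorem~\ref{thm:four} uses the fact that no money is destroyed. Do default costs make integral markets with four banks hard? Finally, our reductions leave the surviving banks almost no margin. How much additional capital makes it possible to round a good real compression to an equally good integer one?

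\appendix
\section{Omitted Proof from Section~\ref{sec:five}}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
As in~\cite{MA}, we use the square roots modulo prime powers to encode signs. We reduce from \textsc{Partition}~\cite{GJ}: given positive integers $a_1,\dots,a_s$ with sum $A$, is there a vector $\varepsilon\in\{-1,1\}^s$ with $\sum_i\varepsilon_ia_i=0$?

Let $q_i$ be the least power of the $i$-th odd prime with $q_i\ge8sA$. One of any two consecutive integers is coprime to $q_i$. So we can choose a positive integer $z_i$ coprime to $q_i$ with
\[
\Bigl|\frac{z_i}{q_i}-\frac{a_i}{2A}\Bigr|\le\frac1{q_i}\le\frac1{8sA}.
\]
Put $m=\prod_iq_i$, $g=\sum_iz_im/q_i$ and $B=\lfloor m/(4A)\rfloor$. These are positive integers computable in polynomial time.

Each $q_i$ is an odd prime power coprime to $g$. Hence $\xi^2\equiv g^2\pmod{q_i}$ holds exactly if $\xi\equiv\pm g\pmod{q_i}$. By the Chinese remainder theorem, the solutions of $\xi^2\equiv g^2\pmod m$ are the residue classes of the numbers $g_\varepsilon=\sum_i\varepsilon_iz_im/q_i$ for $\varepsilon\in\{-1,1\}^s$. The set of solutions is closed under negation. So a solution with $0\le\xi\le B$ exists if and only if some $g_\varepsilon/m$ is within distance $1/(4A)$ of an integer.

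The number $g_\varepsilon/m$ differs from $\sigma_\varepsilon=\sum_i\varepsilon_ia_i/(2A)$ by at most $1/(8A)$. If $\sigma_\varepsilon=0$, then $g_\varepsilon/m$ is within $1/(8A)$ of zero. Otherwise $1/(2A)\le|\sigma_\varepsilon|\le1/2$, and $g_\varepsilon/m$ has distance at least $3/(8A)$ from every integer. The two instances are therefore equivalent.
\end{proof}

\end{document}
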